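# Difference-in-Differences on Dense Networks: Cliques and the Cost of an Unknown Propensity Score

Claude

*Autonomous unpublished manuscript*

## Abstract

Difference-in-differences under network interference can be identified without an exposure mapping by conditioning on the treatments of all $L$ neighbors. This creates $2^L$ cells, and the available theory requires small neighborhoods and weakly dependent treatments. We show that the difficulty is governed by the clique number $\omega$ of the network. Suppose that treatments satisfy overlap and a local Markov property, and that outcome noise is weakly correlated. With known propensity scores, inverse probability weighting estimates the realized direct effect on $n$ study units with mean squared error $O(\omega^4/n)$. This holds for every degree and all spillover functions, with no mixing condition on treatments. For additive log-odds the bound becomes $O(\omega/n)$, which is minimax. When the study units share an unknown and unmodeled propensity function, we find the exact limit of the approach: for each fixed $\omega\ge3$, direct and outward indirect effects are uniformly consistently estimable if and only if $L^{\omega-2}=o(n)$. The main tool is a variance inequality for Markov random fields in which dependence along edges is paid for only through the clique number.

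## 1 Introduction

When a policy affects the neighbors of those who receive it, a difference-in-differences (DID) comparison must account for the treatments around each unit. The usual device is an exposure mapping, which summarizes those treatments in a few numbers (Aronow and Samii, 2017; Xu, 2026). Sato and Sugasawa (2026) dispense with it. They assume parallel trends given the ranked vector of $L$ neighboring treatments, and identify both a direct effect and an outward effect on neighbors. Their large-sample theory holds $L$ fixed and assumes mixing, and their implementation approximates the propensity score by a logistic regression. They leave open how the method behaves as the network becomes dense, and whether the propensity score can be learned without a model when $L$ is large.

Existing results suggest two obstacles. The first is variance. Even in Bernoulli experiments, general bounds for expected effects grow with the number of overlapping neighborhoods (Sävje, Aronow and Hudgens, 2021; Karwa, Airoldi and Rubin, 2026). For the direct effect with all neighbors untreated, a degree penalty is unavoidable under any design (Kandiros, Harshaw and Sävje, 2026). Li and Wager (2022) obtain root-$n$ rates with growing degrees, but assume a graphon and smooth anonymous spillovers.

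The second obstacle is the unknown propensity score (Robins and Ritov, 1997). With an unstructured discrete covariate, the sample size must be comparable to the number of cells, up to a logarithm (Zeng, Balakrishnan, Han and Kennedy, 2024). This would confine $L$ to order $\log n$. Wang and Shah (2020) avoid the problem by assuming a sparse logistic model.

This paper uses a feature peculiar to the strategy of Sato and Sugasawa: the covariates of one unit are the treatments of other units. The propensity scores must therefore be conditional distributions of one joint law. Under the locality condition that they already impose, this law is a Markov random field. We show that both obstacles are then controlled by the size $\omega$ of the largest clique.

Our first contribution removes the degree and the mixing condition from the variance bound. We study effects under the treatments actually adopted. For the direct effect, inverse probability weighting (IPW) has mean squared error $O(\omega^4/n)$ on every network. Each unit may respond to its neighbors through its own arbitrary bounded function, and treatments may have long-range dependence.

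Our second contribution is a sharp threshold for estimation without a propensity model. For fixed $\omega\ge3$, a convex program gives consistent estimators of both effects when $L=o(n^{1/(\omega-2)})$. Otherwise no estimator is uniformly consistent. The two conditions meet without a logarithmic gap. On triangle-free networks, $\log L=o(n)$ suffices for the direct effect.

Markov random fields have been used as parametric models in network causal inference (Tchetgen Tchetgen, Fulcher and Shpitser, 2021; Bhattacharya and Sen, 2024). It is also known that conditional centering can replace mixing. This was shown for lattices by Comets and Janžura (1998), and for Ising pseudo-likelihood scores by Chatterjee (2007a) and Dagan, Daskalakis, Dikkala and Kandiros (2021). Those results use bounded neighborhoods or multipliers with bounded total influence. An unrestricted spillover function on a dense network has neither property. Our use of the Bohnenblust–Hille inequality follows Eskenazis and Ivanisvili (2022), who learn polynomials from independent uniform examples. Their sample size is logarithmic in the dimension, and our lower bound shows that this does not carry over to the present problem.

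Section 2 sets up the estimands and Section 3 constructs the estimators. Section 4 states the main results, Section 5 applies them to several types of network, and Section 6 concludes. All proofs are in the Supplementary Material.

## 2 Identification

### 2.1 Setup and potential outcomes

Let $G$ be a finite undirected graph on a set $V$. Write $N_i$ for the neighbors of $i$, and $N_i^+=N_i\cup\{i\}$. All degrees are at most $L$, and all cliques have at most $\omega$ vertices, where $2\le\omega\le L+1$. If interference extends several steps in an underlying network, $G$ joins all pairs within that range.

Effects are averaged over a study population $I_n\subseteq V$ of $n$ non-isolated units. This may be all of $V$, or a sample whose neighbors are also observed. All probabilities are conditional on $G$, $I_n$ and the units' fixed attributes.

Treatments $D\in\{0,1\}^V$ are adopted between two periods. The first-period outcome $Y_{1j}$ is unaffected by treatment, and $y_{2j}(d)$ is the second-period potential outcome. Put
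$$
\Delta y_j(d)=y_{2j}(d)-Y_{1j},\qquad \Delta Y_j=\Delta y_j(D).
$$
Let $D^{i,0}$ be $D$ with its $i$th entry set to zero. We also use the coding $x_i=2D_i-1$ and the discrete derivative
$$
\partial_kF=\tfrac12\big(F|_{x_k=1}-F|_{x_k=-1}\big).
$$

### 2.2 Causal estimands

To each study unit we attach two responses,
$$
R_i^{\rm dir}(d)=\Delta y_i(d),\qquad R_i^{\rm ind}(d)=\frac1{|N_i|}\sum_{j\in N_i}\Delta y_j(d).
$$
Statements without a superscript apply to either one, and $R_i=R_i(D)$ is the observed response.

**Definition 1.** The realized direct effect $\tau_{\rm dir}$ and the realized outward effect $\tau_{\rm ind}$ are given, with the corresponding response, by
$$
\tau=\frac1n\sum_{i\in I_n}D_i\,E\big[R_i(D)-R_i(D^{i,0})\mid D\big].
$$

These are assignment-conditional effects in the sense of Sävje, Aronow and Hudgens (2021). Dividing by the observed treated share gives an average over treated units. Weighting the $i$th term by $1/P(D_i=1)$ and taking expectations gives the ADTT and AITT of Sato and Sugasawa (2026).

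Realized and expected effects agree in the limit when the unit-level effects obey a law of large numbers. On dense networks they need not agree. For example, take fair independent treatments on a balanced complete bipartite graph, and let treatment shift $\Delta y_i$ by $\prod_{j\in N_i}x_j$. Then $\tau_{\rm dir}$ has mean zero and variance bounded away from zero. Our results concern the realized effects.

### 2.3 Identification results

**Assumption 1 (Conditional parallel trends).** For $i\in I_n$ and $j\in N_i^+$,
$$
E[\Delta y_j(D^{i,0})\mid D_i=1,D_{-i}]=E[\Delta y_j(D^{i,0})\mid D_i=0,D_{-i}].
$$

**Assumption 2 (Local treatment dependence).** For every $i\in V$, the propensity score $e_i=P(D_i=1\mid D_{-i})$ depends only on $D_{N_i}$.

**Assumption 3 (Overlap).** For some $\eta\in(0,1/2)$, we have $\eta\le e_i\le1-\eta$ for every $i\in V$.

Assumption 2 is the treatment part of Assumption 4 in Sato and Sugasawa (2026). It does not imply that correlations decay with distance. Overlap implies that every treatment vector has positive probability. We set
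$$
B=\log\frac{1-\eta}{\eta},\qquad r=\omega-1,\qquad W_i=\frac{D_i-e_i}{1-e_i},\qquad \mu_i=E[R_i\mid D_i=0,D_{-i}].
$$
Unless stated otherwise, $C$ denotes a constant depending only on $\eta$.

The first lemma is the realized-effect form of their identification argument.

**Lemma 1.** Under Assumptions 1 and 3,
$$
\frac1n\sum_{i\in I_n}W_iR_i-\tau=\frac1n\sum_{i\in I_n}W_i\mu_i+\frac1n\sum_{i\in I_n}W_i\big(R_i-E[R_i\mid D]\big).\tag{1}
$$
The two terms on the right have mean zero and are uncorrelated.

The second lemma combines the Hammersley–Clifford theorem (Besag, 1974) with a standard influence bound (see Filmus, Hatami, Keller and Lifshitz, 2016).

**Lemma 2.** Under Assumptions 2 and 3, $\operatorname{logit}e_i$ is a multilinear polynomial in $x$ of degree at most $r$, bounded by $B$ in absolute value. At every treatment vector,
$$
\sum_{k\in V}|\partial_k\operatorname{logit}e_i|\le2r^2B.
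$$

In particular, on a triangle-free network the log-odds are necessarily additive in the neighbors' treatments.

## 3 Estimation

### 3.1 Inverse probability weighted estimator

With known propensity scores we use
$$
\tilde\tau=\frac1n\sum_{i\in I_n}W_iR_i .
$$

### 3.2 Estimating the propensity score

Fix a ranking of the neighbors of each study unit. Let $X_i\in\{-1,1\}^L$ list their values $x_j$ in that order, padded with $-1$ if $|N_i|<L$. To pool information across units we use the following condition.

**Assumption 4 (Shared propensity function).** There is an unknown function $f$ with $\operatorname{logit}e_i=f(X_i)$ for all $i\in I_n$.

No functional form is assumed. Applying Lemma 2 to a study unit of largest degree shows that $f$ can be taken to have degree at most $r$ and $\|f\|_\infty\le B$.

Write $\chi_S(X)=\prod_{l\in S}X_l$. The Boolean Bohnenblust–Hille inequality (Defant, Mastyło and Pérez, 2019) states that every $g=\sum_{|S|\le r}\theta_S\chi_S$ on $\{-1,1\}^L$ satisfies
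$$
\|\theta\|_{2r/(r+1)}\le\beta_r\|g\|_\infty,\qquad \beta_r=C_0^{\sqrt{r\log r}},\tag{2}
$$
where $C_0$ is an absolute constant. Ivanisvili (2026) has since obtained polynomial growth in $r$, but (2) is enough here.

Let $\hat f$ maximize the pseudo-likelihood (Besag, 1975)
$$
\sum_{i\in I_n}\Big\{D_ig(X_i)-\log\big(1+e^{g(X_i)}\big)\Big\}
$$
over $g=\sum_{|S|\le r}\theta_S\chi_S$, subject to
$$
\|\theta\|_{2r/(r+1)}\le\beta_rB,\qquad \max_{i\in I_n}|g(X_i)|\le B.
$$
This is a convex program in $O(L^r)$ variables, and $f$ is feasible. For $\omega=2$ it is an $\ell_1$-constrained logistic regression. The feasible estimator is
$$
\hat\tau=\frac1n\sum_{i\in I_n}\Big\{D_i-(1-D_i)e^{\hat f(X_i)}\Big\}R_i .
$$

## 4 Asymptotic Properties

### 4.1 Local dependence on networks

The difficult term in (1) is $\sum_iW_i\mu_i$. Its summands are uncorrelated at non-adjacent units whenever $\mu_i$ is local, so counting edges gives a variance of order $nL$. Coloring the graph replaces $L$ by the chromatic number, which can be a power of $n$ even without triangles. The next theorem needs only the clique number.

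**Theorem 1 (Clique inequality).** Under Assumptions 2 and 3, for arbitrary real functions $a_i=a_i(D_{-i})$,
$$
E\Big[\Big(\sum_{i\in V}(D_i-e_i)a_i\Big)^2\Big]\le C\omega^4\sum_{i\in V}Ea_i^2+C\omega\sum_{i\in V}\sum_{k\notin N_i^+}E(\partial_ka_i)^2 .
$$
If every $\operatorname{logit}e_i$ is affine in $D_{N_i}$, then $\omega^4$ can be replaced by $\omega$.

No derivative along an edge appears on the right. Thus $a_i$ may be as sensitive to its neighbors as a parity function.

For independent fair treatments the reason is simple. Suppose each $a_i$ is local. A monomial $\prod_{j\in S}x_j$ can occur in $x_ia_i$ only if $i\in S\subseteq N_i^+$, and the units with this property form a clique. For nonlocal $a_i$ one uses instead the inequality of Caro (1979) and Wei (1981),
$$
\sum_{i\in S}\frac1{1+|S\setminus N_i^+|}\le\omega .
$$
For dependent treatments the monomials are not orthogonal, and this argument is unavailable. We prove a version of the Caro–Wei inequality for operators that commute only approximately.

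### 4.2 Assumptions

**Assumption 5 (Outcomes).** For all $j$, $|\Delta Y_j|\le1$. The conditional covariance matrix of $(R_i)_{i\in I_n}$ given $D$ has largest eigenvalue at most $\sigma^2$.

**Assumption 6 (Local interference).** For all $j$, $E[\Delta Y_j\mid D]$ depends only on $D_{N_j^+}$.

Assumption 5 holds with $\sigma^2=1$ if the responses are conditionally uncorrelated. The functions in Assumption 6 are unrestricted and may differ across units. Our upper bounds also allow Assumption 6 to fail. They measure influence from outside the neighborhood by
$$
\xi=\frac1n\sum_{i\in I_n}\sum_{k\notin N_i^+}E(\partial_k\mu_i)^2 .
$$

### 4.3 Main theorems

**Theorem 2 (Known propensity scores).** Suppose Assumptions 1–3 and 5 hold.

(a) For either effect,
$$
E(\tilde\tau-\tau)^2\le C\,\frac{\omega^4+\omega\xi+\sigma^2}{n}.
$$
If all log-odds are affine, $\omega^4$ can be replaced by $\omega$.

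(b) Under Assumption 6, $\xi_{\rm dir}=0$ and
$$
\xi_{\rm ind}\le\frac1n\sum_{i\in I_n}\sum_{k\notin N_i^+}\frac{|N_i\cap N_k|^2}{|N_i|^2}\le L .
$$

(c) Let $\omega$ divide $n$. There is a network with independent fair treatments on which every estimator of $\tau_{\rm dir}$ has mean squared error at least $\omega/(4n)$ for some noiseless outcomes satisfying Assumptions 1, 5 and 6.

For bounded $\sigma^2$, the minimax risk for the direct effect under known additive logistic propensities is therefore of exact order $\omega/n$. The next theorem bounds the additional error from estimating the propensity function.

**Theorem 3 (Unknown propensity scores).** Let $d_*=L^{\omega-2}$ if $\omega\ge3$, and $d_*=\log(2L)$ if $\omega=2$. Under Assumptions 1–5, for either effect,
$$
E(\hat\tau-\tilde\tau)^2\le C\min\Big\{\Big(\frac{d_*}{n}\Big)^{1/2},\ \frac{L^\omega}{n}\Big\}.
$$

For fixed $L$, the second bound gives the root-$n$ rate without mixing or a propensity model. The first bound can vanish even when the number of fitted coefficients, of order $L^{\omega-1}$, far exceeds $n$. Our last theorem shows that the condition $d_*=o(n)$ cannot be weakened for $\omega\ge3$.

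Let $\mathcal M(n,L)$ consist of all networks, study populations and laws as in Section 2.1 that satisfy Assumptions 1–6 with the given $\omega$ and $\eta$, and with $\sigma^2=1$. An estimator may use the network, the rankings, and the treatments and outcomes of all units.

**Theorem 4 (Sharp threshold).** Fix $\omega\ge3$ and $\eta\in(0,1/2)$, and let $L=L_n$. For either effect, as $n\to\infty$,
$$
\inf_{\check\tau}\ \sup_{\mathcal M(n,L)}E(\check\tau-\tau)^2\to0
\quad\text{if and only if}\quad \frac{L^{\omega-2}}{n}\to0 .
$$
When the condition holds, $\hat\tau$ is uniformly consistent.

The lower bound is attained on a disjoint union of identical small graphs, with independent components and overlap for every unit. On those networks $\tilde\tau$ converges at the root-$n$ rate. The failure is therefore due entirely to not knowing $f$. For the direct effect, it persists when all study units share one outcome regression function.

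## 5 Examples

For fixed $\omega$, the results for the direct effect over $\mathcal M(n,L)$ are as follows.

| Clique number | Known propensity | Unknown propensity |
|---|---|---|
| $2$ | root-$n$ for every $L$ | consistent if $\log L=o(n)$ |
| $3$ | root-$n$ for every $L$ | consistent if and only if $L=o(n)$ |
| $4$ | root-$n$ for every $L$ | consistent if and only if $L=o(n^{1/2})$ |
| $5$ | root-$n$ for every $L$ | consistent if and only if $L=o(n^{1/3})$ |

*Two-sided markets.* A network of buyers and suppliers is bipartite, so $\omega=2$. If the whole network is studied, then $L<n$, and $\hat\tau_{\rm dir}$ is consistent at any density.

*Dense random networks.* An Erdős–Rényi graph on $n$ vertices with edge probability $1/2$ typically has degrees near $n/2$, diameter two and clique number $O(\log n)$. Decay with network distance says nothing here. Theorem 2 still gives $\tilde\tau_{\rm dir}$ a mean squared error of $O(\log^4n/n)$.

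*Spatial and clustered networks.* If all units within a fixed radius or within the same county are linked, $\omega$ is comparable to $L$. Theorem 2 remains polynomial in $L$, but Theorem 3 is informative only for very small neighborhoods. The guarantees for two networks of equal degree can thus differ greatly.

## 6 Concluding Remarks

The $2^L$ possible neighborhood treatment vectors overstate the difficulty of DID without an exposure mapping. With bounded cliques and known propensity scores, the degree does not affect the rate for the realized direct effect. With unknown propensity scores, the critical neighborhood size is $n^{1/(\omega-2)}$.

Three questions remain. For general log-odds, the optimal factor in Theorem 2 lies between $\omega$ and $\omega^4$. We have located the threshold for consistency, but we do not claim that the rate in Theorem 3 is optimal below it. Finally, the lower bound uses neighbors outside the study population, which need not share the function $f$. Our upper bounds cover $I_n=V$, but larger neighborhoods may be tolerable in that smaller model.

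## References

Aronow, P. M. and Samii, C. (2017). Estimating average causal effects under general interference, with application to a social network experiment. *Ann. Appl. Stat.* 11.

Bakry, D. and Émery, M. (1985). Diffusions hypercontractives. *Séminaire de Probabilités XIX*.

Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. *J. R. Stat. Soc. B* 36.

Besag, J. (1975). Statistical analysis of non-lattice data. *The Statistician* 24.

Bhattacharya, S. and Sen, S. (2024). Causal effect estimation under network interference with mean-field methods. arXiv:2407.19613.

Bobkov, S. and Ledoux, M. (2000). From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geom. Funct. Anal.* 10.

Caro, Y. (1979). New results on the independence number. Technical report, Tel Aviv University.

Chatterjee, S. (2007a). Estimation in spin glasses: a first step. *Ann. Statist.* 35.

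Chatterjee, S. (2007b). Stein's method for concentration inequalities. *Probab. Theory Related Fields* 138.

Comets, F. and Janžura, M. (1998). A central limit theorem for conditionally centred random fields with an application to Markov fields. *J. Appl. Probab.* 35.

Dagan, Y., Daskalakis, C., Dikkala, N. and Kandiros, A. V. (2021). Learning Ising models from one or multiple samples. *STOC*.

Defant, A., Mastyło, M. and Pérez, A. (2019). On the Fourier spectrum of functions on Boolean cubes. *Math. Ann.* 374.

Edwards, R. and Sokal, A. (1988). Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Phys. Rev. D* 38.

Eskenazis, A. and Ivanisvili, P. (2022). Learning low-degree functions from a logarithmic number of random queries. *STOC*.

Filmus, Y., Hatami, H., Keller, N. and Lifshitz, N. (2016). On the sum of the $L_1$ influences of bounded functions. *Israel J. Math.* 214.

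Ivanisvili, P. (2026). Polynomial growth of Bohnenblust–Hille constants on the Hamming cube. arXiv:2609.12427.

Kandiros, V., Harshaw, C. and Sävje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.

Karwa, V., Airoldi, E. M. and Rubin, D. B. (2026). Average versus expected causal effects under interference: modeling assumptions and estimation bottlenecks. arXiv:2611.12690.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Li, S. and Wager, S. (2022). Random graph asymptotics for treatment effect estimation under network interference. *Ann. Statist.* 50.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.

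Sato, A. and Sugasawa, S. (2026). Difference-in-differences under local dependence on networks. arXiv:2602.01631.

Sävje, F., Aronow, P. M. and Hudgens, M. G. (2021). Average treatment effects in the presence of unknown interference. *Ann. Statist.* 49.

Tchetgen Tchetgen, E. J., Fulcher, I. and Shpitser, I. (2021). Auto-g-computation of causal effects on a network. *J. Amer. Statist. Assoc.* 116.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Wang, Y. and Shah, R. D. (2020). Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. arXiv:2011.08661.

Wei, V. K. (1981). A lower bound on the stability number of a simple graph. Technical memorandum, Bell Laboratories.

Xu, R. (2026). Difference-in-differences with interference. *J. Econometrics*.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

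---

# Supplementary Material

## S1 Proofs of Lemmas 1 and 2

**Lemma 1.** On $\{D_i=1\}$, Assumption 1 gives $E[R_i(D^{i,0})\mid D]=\mu_i$. Hence
$$
\tau=\frac1n\sum_{i\in I_n}D_i\big(E[R_i\mid D]-\mu_i\big).
$$
The bracket vanishes when $D_i=0$, and $W_i=1$ when $D_i=1$. We may therefore replace $D_i$ by $W_i$, which gives (1). The first term in (1) is a function of $D$, and it has mean zero because $E[W_i\mid D_{-i}]=0$. The second has mean zero given $D$. ∎

**Lemma 2.** Let $H(x)=\log P(x)$, so that $\operatorname{logit}e_i=2\partial_iH$. Assumption 2 gives $\partial_k\partial_iH=0$ for distinct non-adjacent $i,k$. Every monomial in the multilinear expansion of $H$ is therefore supported on a clique. So $g=\operatorname{logit}e_i$ has degree at most $r$, and overlap gives $|g|\le B$.

Fix $x$ and let $A=\{k:x_k\partial_kg(x)>0\}$. Let $\varphi(t)$ be the value of the multilinear polynomial $g$ after the coordinates in $A$ are multiplied by $t$. Then $\varphi$ has degree at most $r$ and $|\varphi|\le B$ on $[-1,1]$. Markov's inequality for polynomials gives
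$$
\sum_{k\in A}|\partial_kg(x)|=\varphi'(1)\le r^2B .
$$
The complement of $A$ is handled in the same way. ∎

## S2 Proof of Theorem 1

We work in $L^2(P)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The operators $\partial_k$ commute with each other, and $\partial_k^2=0$. Let $p_k=P(x_k\mid x_{-k})$. Conditioning on $x_{-k}$ shows that the adjoint of $\partial_k$ is
$$
\partial_k^*a=\frac{x_k\,E[a\mid x_{-k}]}{2p_k},\qquad\text{and}\qquad \|\partial_k^*a\|^2\le\eta^{-1}\|a\|^2 .
$$
For $a_i=a_i(D_{-i})$ we have
$$
(D_i-e_i)a_i=\partial_i^*\{2e_i(1-e_i)a_i\}.
$$
The factor $2e_i(1-e_i)$ is at most one and depends only on $D_{N_i}$. It therefore suffices to prove the stated bounds for $\|\sum_i\partial_i^*a_i\|^2$.

### S2.1 Approximate commutation

For $j\ne k$ and $a,b\in L^2(P)$, put
$$
\mathcal C_{jk}(a,b)=\langle\partial_j^*a,\partial_k^*b\rangle-\langle\partial_ka,\partial_jb\rangle .
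$$

Condition on all coordinates other than $j$ and $k$. The conditional law is proportional to $\exp(h_1x_j+h_2x_k+J_{jk}x_jx_k)$, where $J_{jk}=\partial_j\partial_kH$. By overlap, its three parameters lie in $[-B/2,B/2]$, and each of its four atoms has mass at least $\eta^2$.

The conditional version of $\mathcal C_{jk}$ is a bilinear form on $\mathbb R^4\times\mathbb R^4$ whose coefficients are smooth functions of these parameters. It vanishes when $J_{jk}=0$, because $\partial_k$ and $\partial_j^*$ then act on independent coordinates and commute. Hence
$$
|\mathcal C_{jk}(a,b)|\le C\,E\big[|J_{jk}|(a^2+b^2)\big].
$$

Lemma 2 gives $\sum_k|J_{jk}|\le r^2B$ pointwise. So there is $\Lambda=C\omega^2\ge\eta^{-1}$ such that, for all families $(a_j)$ and $(b_k)$,
$$
\sum_{j\ne k}|\mathcal C_{jk}(a_j,b_k)|\le\Lambda\Big(\sum_j\|a_j\|^2+\sum_k\|b_k\|^2\Big).\tag{S1}
$$

### S2.2 A weighted Cauchy–Schwarz inequality

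Set $T=2\omega\Lambda$ and $\gamma=(1-\Lambda/T)^{-1}$. Introduce an extra index $0$ with $\partial_0=\sqrt T\,\mathrm{Id}$, and write $A^\circ=A\cup\{0\}$ for $A\subseteq V$. Define
$$
M_A=\sum_{k\in A^\circ}\partial_k^*\partial_k,\qquad 
\|u\|_{A|A'}^2=\sum_{k\in A^\circ}\langle\partial_ku,M_{A'}^{-1}\partial_ku\rangle .
$$
Each $M_A$ is positive definite.

**Lemma S1.** For all $A,A'\subseteq V$ and all $u,v\in L^2(P)$,
$$
|\langle u,v\rangle|\le\gamma\,\|u\|_{A|A'}\,\|v\|_{A'|A}.
$$

*Proof.* The argument is a commutator estimate in the style of Bakry and Émery (1985). Put $w=M_A^{-1}v$ and
$$
S^2=\sum_{k\in A^\circ}\sum_{l\in A'^\circ}\|\partial_l\partial_kw\|^2
=\sum_{k\in A^\circ}\langle\partial_kw,M_{A'}\partial_kw\rangle
=\sum_{l\in A'^\circ}\langle\partial_lw,M_A\partial_lw\rangle .
$$
Two applications of Cauchy–Schwarz give
$$
|\langle u,v\rangle|=\Big|\sum_{k\in A^\circ}\langle\partial_ku,\partial_kw\rangle\Big|\le\|u\|_{A|A'}\,S,
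$$
$$
\langle M_Aw,M_{A'}w\rangle=\sum_{l\in A'^\circ}\langle\partial_lv,\partial_lw\rangle\le\|v\|_{A'|A}\,S.
$$

Now expand $\langle M_Aw,M_{A'}w\rangle=\sum_{k,l}\langle\partial_k^*\partial_kw,\partial_l^*\partial_lw\rangle$. There are three kinds of term.

- If $k=0$ or $l=0$, the term equals $\|\partial_l\partial_kw\|^2$.
- If $k=l\ne0$, the term is nonnegative, while $\partial_l\partial_kw=0$.
- Otherwise it equals $\|\partial_l\partial_kw\|^2+\mathcal C_{kl}(\partial_kw,\partial_lw)$.

By (S1),
$$
\langle M_Aw,M_{A'}w\rangle\ge S^2-\Lambda\Big(\sum_{k\in A}\|\partial_kw\|^2+\sum_{l\in A'}\|\partial_lw\|^2\Big)\ge\Big(1-\frac\Lambda T\Big)S^2 .
$$
The last step uses the terms of $S^2$ with exactly one index equal to $0$. Thus $S\le\gamma\|v\|_{A'|A}$, and the lemma follows. ∎

### S2.3 Induction on the clique number

Let $K_0=0$ and $K_q=1+\gamma K_{q-1}$. We claim that if $U\subseteq V$ contains no clique of more than $q$ vertices, then for all $a_i\in L^2(P)$,
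$$
\Big\|\sum_{i\in U}\partial_i^*a_i\Big\|^2\le K_q\sum_{i\in U}\langle a_i,M_{U\setminus N_i^+}\,a_i\rangle .\tag{S2}
$$
An operator and its adjoint have the same norm, so (S2) is equivalent to
$$
\sum_{i\in U}\langle\partial_iF,M_{U\setminus N_i^+}^{-1}\partial_iF\rangle\le K_q\|F\|^2\qquad\text{for all }F.\tag{S3}
$$
This is the operator form of the Caro–Wei inequality.

For $q=0$ the set $U$ is empty. Assume the claim for $q-1$, and write
$$
A_i=U\setminus N_i^+,\qquad Q=\sum_{i\in U}\langle a_i,M_{A_i}a_i\rangle .
$$
Expanding the square and using (S1),
$$
\Big\|\sum_{i\in U}\partial_i^*a_i\Big\|^2\le3\Lambda\sum_{i\in U}\|a_i\|^2+\sum_{i\ne j\in U}\langle\partial_ja_i,\partial_ia_j\rangle .
$$
The non-adjacent pairs contribute at most $\sum_i\sum_{j\in A_i}\|\partial_ja_i\|^2$. Since $3\Lambda\le T$, these pairs and the first sum together contribute at most $Q$.

For each adjacent pair, apply Lemma S1 with the sets $A_i,A_j$, followed by $st\le(s^2+t^2)/2$. The adjacent pairs then contribute at most
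$$
\gamma\sum_{i\in U}\sum_{j\in U\cap N_i}\|\partial_ja_i\|_{A_i|A_j}^2
=\gamma\sum_{i\in U}\sum_{k\in A_i^\circ}\ \sum_{j\in U\cap N_i}\langle\partial_j\partial_ka_i,M_{A_j}^{-1}\partial_j\partial_ka_i\rangle .
$$

Fix $i$. The set $U'=U\cap N_i$ contains no clique of more than $q-1$ vertices. Also $U'\setminus N_j^+\subseteq A_j$, so $M_{A_j}^{-1}\preceq M_{U'\setminus N_j^+}^{-1}$. By (S3) for $U'$ with $F=\partial_ka_i$, the innermost sum is at most $K_{q-1}\|\partial_ka_i\|^2$. The adjacent pairs therefore contribute at most $\gamma K_{q-1}Q$. This proves (S2).

Finally, $\gamma^\omega\le2$, so $K_\omega\le2\omega$. Taking $U=V$ gives
$$
\Big\|\sum_i\partial_i^*a_i\Big\|^2\le4\omega^2\Lambda\sum_i\|a_i\|^2+2\omega\sum_i\sum_{k\notin N_i^+}\|\partial_ka_i\|^2 .
$$
Since $\Lambda=C\omega^2$, this is the first assertion.

### S2.4 Affine log-odds

If $P$ is a product measure, all the forms $\mathcal C_{jk}$ vanish. The proof above then works with $T=\eta^{-1}$ and $\gamma=1$, and gives the bound with $\omega$ in place of $\omega^4$. We reduce the affine case to this one using the coupling of Edwards and Sokal (1988).

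With affine log-odds,
$$
P(x)\propto\exp\Big(\sum_ih_ix_i+\sum_{i<j}J_{ij}x_ix_j\Big),\qquad |h_i|+\sum_j|J_{ij}|\le B/2 .
$$
Given $x$, independently open each edge having $J_{ij}x_ix_j>0$ with probability $1-e^{-2|J_{ij}|}$. Given the open edges, the law of $x$ is proportional to $\exp(\sum_ih_ix_i)$, restricted to $J_{ij}x_ix_j>0$ on those edges.

Let $U$ be the set of vertices that meet no open edge. Given the open edges and $x_{V\setminus U}$, the coordinates in $U$ are independent, with probabilities
$$
p_i^0=\frac{e^{h_ix_i}}{2\cosh h_i}\in[\eta,1-\eta].
$$
Moreover, $P(i\in U\mid x)=\exp(-\sum_j|J_{ij}|-x_i\sum_jJ_{ij}x_j)$. It follows that
$$
\frac{P(i\in U\mid x)}{p_i^0}=\frac{\zeta_i}{p_i},\qquad 
\zeta_i=\frac{e^{-\sum_j|J_{ij}|}\cosh h_i}{\cosh(h_i+\sum_jJ_{ij}x_j)}\ge e^{-B}.
$$
For $a_i=a_i(x_{-i})$ we obtain
$$
\sum_i\partial_i^*a_i=E\Big[\sum_{i\in U}\frac{x_i}{2p_i^0}\,\frac{a_i}{\zeta_i}\ \Big|\ x\Big].
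$$
Apply Jensen's inequality. Then apply the product-measure bound conditionally on the open edges and $x_{V\setminus U}$. Since $\zeta_i\ge e^{-B}$ and $\zeta_i$ depends only on $x_{N_i}$, the second assertion follows. ∎

## S3 Proof of Theorem 2

(a) Apply Theorem 1 with $a_i=\mu_i/(1-e_i)$ for $i\in I_n$, and $a_i=0$ otherwise. The first term in (1) then has second moment at most $C(\omega^4+\omega\xi)/n$, or $C(\omega+\omega\xi)/n$ in the affine case. By Assumption 5, the second term has second moment at most $\sigma^2n^{-2}\sum_iEW_i^2\le C\sigma^2/n$.

(b) For the direct response, $\mu_i$ depends only on $D_{N_i}$. For the indirect response and $k\notin N_i^+$, only the terms $j\in N_i\cap N_k$ depend on $D_k$. Hence $|\partial_k\mu_i|\le|N_i\cap N_k|/|N_i|\le1$. Finally, $\sum_k|N_i\cap N_k|\le L|N_i|$.

(c) Take $n/\omega$ disjoint cliques $K$ of size $\omega$, with $I_n=V$. Draw independent fair signs $\varsigma_K$, and consider two priors on the outcomes:
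$$
\Delta y_i=\varsigma_K\prod_{j\in K\setminus\{i\}}x_j\qquad\text{and}\qquad\Delta y_i=\varsigma_Kx_i,\qquad i\in K .
$$
Set all first-period outcomes to zero. Under both priors, $\Delta Y_i$ is $x_i$ times a fair sign that is common to the clique and independent of $x$. The data therefore have the same law.

Under the first prior $\tau_{\rm dir}=0$. Under the second, $\tau_{\rm dir}$ equals $t=2n^{-1}\sum_K\varsigma_K\sum_{i\in K}D_i$, which is a function of the data and has $Et^2\ge\omega/n$. The average of the two Bayes risks of any $\check\tau$ is
$$
\tfrac12E\big[\check\tau^2+(\check\tau-t)^2\big]\ge\tfrac14Et^2\ge\frac{\omega}{4n}.\qquad∎
$$

## S4 Proof of Theorem 3

Sums over $i$ run over $I_n$. Let $h=\hat f-f=\sum_{|S|\le r}h_S\chi_S$. The number of coefficients is $\kappa\le(eL/r)^r$. Since $|R_i|\le1$ and both log-odds lie in $[-B,B]$,
$$
(\hat\tau-\tilde\tau)^2\le\frac Cn\sum_ih(X_i)^2 .
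$$
The function $\log(1+e^u)$ has second derivative at least $\eta(1-\eta)$ on $[-B,B]$. As $f$ is feasible, the optimality of $\hat f$ gives
$$
\sum_ih(X_i)^2\le C\sum_i(D_i-e_i)h(X_i)=C\sum_Sh_SZ_S,\qquad Z_S=\sum_i(D_i-e_i)\chi_S(X_i).\tag{S4}
$$

**First bound.** We use the exchangeable-pair argument of Chatterjee (2007b). Fix $S$ and write $Z=Z_S$. By Lemma 2 and $|S|\le r$, we have $\sum_{k\in V}|\partial_kZ|\le Cr^2n$ pointwise. Let $Z^{i,\pm}$ be the value of $Z$ at $x_i=\pm1$. Then
$$
E[Ze^{\lambda Z}]=\sum_iE\Big[e_i(1-e_i)\chi_S(X_i)\big(e^{\lambda Z^{i,+}}-e^{\lambda Z^{i,-}}\big)\Big].
$$
Using $|e^u-e^v|\le|u-v|(e^u+e^v)/2$, we get
$$
\big|E[Ze^{\lambda Z}]\big|\le|\lambda|\,E\Big[e^{\lambda Z}\sum_i|\partial_iZ|\Big]\le Cr^2n|\lambda|\,Ee^{\lambda Z}.
$$
Integrating gives $Ee^{\lambda Z}\le\exp(Cr^2n\lambda^2)$ for all real $\lambda$.

For $r\ge2$, the exponent conjugate to $2r/(r+1)$ is $q=2r/(r-1)\le4$. Thus $E\|(Z_S)\|_q\le Cr\sqrt n\,\kappa^{1/q}$. By (S4) and Hölder's inequality,
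$$
E\sum_ih(X_i)^2\le Cr\beta_r\Big(\frac{eL}r\Big)^{(r-1)/2}\sqrt n\le C\sqrt{nL^{r-1}},
$$
because $r\beta_r(e/r)^{(r-1)/2}$ is bounded in $r$. For $r=1$, use $E\max_S|Z_S|\le C\sqrt{n\log(2L)}$ instead.

**Second bound.** Partition $I_n$ into at most $L+1$ independent sets $I^c$. Given the treatments outside $I^c$, the vectors $X_i$ with $i\in I^c$ are fixed, and the corresponding $D_i$ are independent with means $e_i$.

Let $\Pi_c$ be the orthogonal projection in $\mathbb R^{I^c}$ onto the evaluations of polynomials of degree at most $r$. It has rank at most $\kappa$, so $E\|\Pi_c(D-e)_{I^c}\|_2^2\le\kappa/4$. Applying Cauchy–Schwarz in (S4),
$$
E\sum_ih(X_i)^2\le C\sum_cE\|\Pi_c(D-e)_{I^c}\|_2^2\le C(L+1)\kappa\le CL^\omega.\qquad∎
$$

## S5 Proof of Theorem 4

If $L^{\omega-2}=o(n)$, then $\xi\le L=o(n)$. Theorems 2 and 3 show that $\hat\tau$ is uniformly consistent.

Otherwise, pass to a subsequence on which $n\le KL^{r-1}$ for some fixed $K$. Put $m=\lfloor L/r\rfloor$. Then $m\to\infty$ and $n\le Cm^{r-1}$. In this section constants may depend on $K$, $r$ and $\eta$.

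We build a prior on propensity functions whose posterior is almost a product of $n$ nondegenerate factors. This remaining uncertainty is then used to hide a treatment effect of constant size.

### S5.1 The network and a family of polynomials

The network has $n$ components. Component $t$ has a center, which is the study unit, and $r$ blocks of $m$ other units. The center is joined to every unit in its component, and two other units are joined when they lie in different blocks. Degrees are at most $L$, and the clique number is $r+1=\omega$.

Write $s_t\in\{-1,1\}$ for the center's treatment. Write $X_t=(X_t^1,\dots,X_t^r)\in\{-1,1\}^{rm}$ for the treatments in the blocks.

Set $b=B/4$ and $\rho=\tanh b$. Given patterns $c_1,\dots,c_n\in\{-1,1\}^{rm}$, define
$$
q_t(X)\propto e^{b\,X\cdot c_t},\qquad k_t(X)=\prod_{a=1}^r\frac{X^a\cdot c_t^a}{m},\qquad F_\alpha=\sum_{t=1}^n\alpha_tk_t .
$$
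Under $q_t$ the coordinates of $X$ are independent, with mean vector $\rho c_t$.

**Lemma S2.** For large $m$ there are patterns with the following properties.

(i) For each $X$, the vector $(k_t(X))_{t\le n}$ can be written as $k'+k''$ with $\|k'\|_1\le C$ and $\|k''\|_2^2\le C/m$.

(ii) The numbers $v_t=\sum_{u\ne t}\|k_t\|_{L^{2r}(q_u)}^2$ satisfy $\sum_tv_t^r\le C/m$.

(iii) $\sum_uE_{q_u}F_\alpha^2\le C\|\alpha\|_2^2$ for all $\alpha\in\mathbb R^n$.

(iv) $c_t\cdot c_u\le rm/2$ for all $t\ne u$.

*Proof.* Draw the patterns independently and uniformly. We show that each property holds with probability at least $0.9$. For (iv) this follows from Hoeffding's inequality.

*(i)* Suppose first that $r=2$, so that $n\le Cm$. With probability tending to one, each $n\times m$ sign matrix $(c_t^a)_t$ has operator norm at most $C\sqrt m$. Cauchy–Schwarz then gives $\sum_t|k_t(X)|\le C$, and we take $k''=0$.

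Now let $r\ge3$. Fix a block $a$, a vector $X^a$, a set $J$ of $j$ indices, and a sign for each index. The sum $\sum_{t\in J}\pm X^a\cdot c_t^a$ consists of $jm$ independent signs. For given $a$ and $j$ there are at most $2^m(2en/j)^j$ such choices. By Hoeffding's inequality and a union bound, the following holds with probability at least $1-rne^{-m}$. For all $a$, $X^a$ and $j$, the $j$th largest of the numbers $|X^a\cdot c_t^a|/m$ is at most
$$
\lambda_j=\Big(\frac4j+\frac{2\log(2en/j)}m\Big)^{1/2}.
$$

Given $X$, let $J$ be the union over the blocks of the $\min(m,n)$ indices with the largest values. Let $k'$ and $k''$ be the restrictions of $(k_t(X))_t$ to $J$ and to its complement. The arithmetic–geometric mean inequality gives
$$
\|k'\|_1\le\sum_{j\le\min(rm,n)}\lambda_j^r\le C,\qquad 
\|k''\|_2^2\le\sum_{m<j\le n}\lambda_j^{2r}\le C\big(m^{1-r}+nm^{-r}\big)\le\frac Cm .
$$

*(ii)* For $u\ne t$, a draw from $q_u$ is independent of $c_t$. Khintchine's inequality gives $E\|k_t\|_{L^{2r}(q_u)}^{2r}\le Cm^{-r^2}$. By Minkowski's inequality, $(Ev_t^r)^{1/r}\le Cnm^{-r}\le C/m$. Hence $E\sum_tv_t^r\le Cnm^{-r}\le C/m$, and Markov's inequality applies.

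*(iii)* Let $\Phi_c$ be the matrix whose rows are the unit vectors $\bigotimes_a(c_t^a/\sqrt m)$, and put $\Gamma=\Phi_c\Phi_c^\top$. Draw $X_u\sim q_u$ independently, and define $\Phi_X$ in the same way. Then
$$
\sum_uE_{q_u}F_\alpha^2\le E\big[\|\Phi_X\Phi_c^\top\|^2\mid c\big]\,\|\alpha\|_2^2 .
$$
Unconditionally, $\Phi_X$ and $\Phi_c$ have the same law, so $E\|\Phi_X\Phi_c^\top\|^2\le E\|\Gamma\|^2$. By Markov's inequality it suffices to show that $E\|\Gamma\|^2\le C$.

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1) in the following form. Let $\Sigma$ be a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $\ell$. Then $P(\|\Sigma\|\ge u)\le de^{-u/\ell}$ whenever $u\ge e^2\|E\Sigma\|$.

Let $\Gamma'$ be the analogue of $\Gamma$ for the first $r-1$ blocks. It has the same norm as a sum of $n$ independent rank-one projections in dimension $m^{r-1}$, with mean $nm^{1-r}I$. Therefore
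$$
P(\|\Gamma'\|\ge\sqrt m)\le m^{r-1}e^{-\sqrt m}.
$$
Next, $\Gamma=m^{-1}\sum_{l\le m}\Delta_l\Gamma'\Delta_l$, where $\Delta_l$ is diagonal with entries $(c_{t,l}^r)_t$. Given $\Gamma'$, the summands are independent and their sum has mean $I$. On $\{\|\Gamma'\|<\sqrt m\}$ we obtain $P(\|\Gamma\|\ge e^2\mid\Gamma')\le ne^{-\sqrt m}$. Since $\|\Gamma\|\le n\le Cm^{r-1}$ always, $E\|\Gamma\|^2\le C$. ∎

Fix such patterns. They may be revealed to the estimator.

### S5.2 The prior on treatment laws

For a small constant $\varepsilon\in(0,1)$, let
$$
\mathcal A=\{\alpha\in[-\varepsilon,\varepsilon]^n:\|F_\alpha\|_\infty\le b\}.
$$
This set is convex and symmetric, with nonempty interior. Given $\alpha\in\mathcal A$, draw the components independently, with
$$
P_\alpha(s_t=s,\ X_t=X)=\frac{q_t(X)\,e^{sF_\alpha(X)}}{Z_t(\alpha)},\qquad Z_t(\alpha)=2E_{q_t}\cosh F_\alpha .
$$

Each monomial of $sF_\alpha(X)$ is supported on a clique, so Assumption 2 holds. All centers have the log-odds function $2F_\alpha$, and every other unit has log-odds at most $4b=B$ in absolute value. So Assumptions 3 and 4 hold. We will also use that the density of $X_t$ with respect to $q_t$ is at most $e^b$.

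Define the prior
$$
\pi(d\alpha)\propto\mathbf 1_{\mathcal A}(\alpha)\,\exp\Big(-\frac{\|\alpha\|_2^2}{2\varepsilon^2}\Big)\prod_tZ_t(\alpha)\,d\alpha .
$$
It is symmetric, because each $Z_t$ is even. By (iii), the second derivative of $\sum_t\log Z_t$ in a direction $\alpha'$ is
$$
\sum_t\operatorname{Var}_\alpha\big(s_tF_{\alpha'}(X_t)\big)\le C\|\alpha'\|_2^2 ,
$$
with $C$ independent of $\varepsilon$. For small $\varepsilon$, the negative log-density of $\pi$ thus has Hessian at least $I/(2\varepsilon^2)$ on $\mathcal A$.

Strongly log-concave measures on convex sets satisfy Gaussian concentration (Bakry and Émery, 1985; Bobkov and Ledoux, 2000). Here this says that every $\ell$-Lipschitz function $\Psi$ on $\mathcal A$ obeys
$$
\pi\big(|\Psi-E_\pi\Psi|>u\big)\le2\exp\Big(-\frac{u^2}{4\varepsilon^2\ell^2}\Big).\tag{S5}
$$

By (i), $|F_\alpha(X)|\le C\varepsilon+|\alpha\cdot k''|$, and $\alpha\cdot k''$ has mean zero under $\pi$. Apply (S5) and take a union bound over $X$. After fixing $\varepsilon$ small enough,
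$$
\pi\big(\|F_\alpha\|_\infty>b/2\big)\le2^{rm+1}\exp\Big(-\frac{m}{C\varepsilon^2}\Big)\le e^{-2m}.\tag{S6}
$$

### S5.3 The posterior is almost a product

Let $T_t=\sum_us_uk_t(X_u)$. For real $y$, let $\nu_y$ be the law on $[-\varepsilon,\varepsilon]$ with density proportional to $\exp(-a^2/(2\varepsilon^2)+ay)$. The normalizing constants $Z_t(\alpha)$ cancel between the prior and the likelihood. Hence the posterior of $\alpha$ given all treatments is exactly the product measure
$$
\nu=\bigotimes_t\nu_{T_t}
$$
conditioned on $\{\|F_\alpha\|_\infty\le b\}$. We show that this conditioning is negligible.

The function $\varphi(u)=\nu(\|F_\alpha\|_\infty\le u)$ is log-concave, since marginals of log-concave functions are log-concave (Prékopa, 1973). Also $\varphi(b+n)=1$, because $|k_t|\le1$. By (S6) and Markov's inequality, with probability at least $1-e^{-m}$ over the treatments,
$$
\varphi(b/2)/\varphi(b)\ge1-e^{-m}.
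$$
On that event, concavity of $\log\varphi$ gives
$$
0=\log\varphi(b+n)\le\log\varphi(b)+\frac{2n}b\log\frac{\varphi(b)}{\varphi(b/2)} .
$$
Therefore $\varphi(b)\ge(1-e^{-m})^{2n/b}\to1$. Replacing the posterior by $\nu$ thus changes the joint law of $\alpha$ and the treatments by $o(1)$ in total variation.

### S5.4 Locating the posterior factors

We claim that, under the joint law of $\alpha$ and the treatments,
$$
E\sum_t(T_t-\rho^rs_t)^{2r}\le C/m.\tag{S7}
$$
Put $\Psi_t(\alpha)=\sum_{u\ne t}E_\alpha[s_uk_t(X_u)]$, and write
$$
T_t-\rho^rs_t=s_t\big(k_t(X_t)-\rho^r\big)+\Big(\sum_{u\ne t}s_uk_t(X_u)-\Psi_t(\alpha)\Big)+\Psi_t(\alpha).
$$
We bound the $2r$th moment of each of the three terms.

Under $q_t$, each factor of $k_t$ is an average of $m$ independent signs with mean $\rho$. By the density bound, the first term has $2r$th moment at most $Cm^{-r}$.

Given $\alpha$, the second term is a sum of independent centered variables. The Marcinkiewicz–Zygmund and Minkowski inequalities bound its $2r$th moment by $Cv_t^r$.

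The third term is odd in $\alpha$, so it has mean zero under $\pi$. Its derivative in a direction $\alpha'$ is
$$
\sum_{u\ne t}\operatorname{Cov}_\alpha\big(s_uk_t(X_u),\,s_uF_{\alpha'}(X_u)\big).
$$
By Cauchy–Schwarz and (iii), this is at most $C\sqrt{v_t}\,\|\alpha'\|_2$ in absolute value. Then (S5) gives $E_\pi\Psi_t^{2r}\le Cv_t^r$.

Summing over $t$, and using (ii) and $nm^{-r}\le C/m$, proves (S7).

### S5.5 Two indistinguishable outcome models

This step uses moment matching, in the spirit of Lepski, Nemirovski and Spokoiny (1999). In $L^2(\nu_{-\rho^r})$, take the residual of $a\mapsto e^{2\rho^ra}$ after projection onto polynomials of degree less than $r$. The residual is continuous and nonzero. Let $g$ be a positive multiple of it with $|g|\le1$, and put $\psi(y)=\int g\,d\nu_y$.

The density of $\nu_y$ with respect to $\nu_{-\rho^r}$ is proportional to $e^{a(y+\rho^r)}$. Hence $\psi$ is bounded and Lipschitz, and
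$$
\delta:=\psi(\rho^r)>0,\qquad |\psi(y)|\le C|y+\rho^r|^r .\tag{S8}
$$
The second relation follows by Taylor expansion, because $g$ is orthogonal to $1,a,\dots,a^{r-1}$. Neither $g$ nor $\delta$ depends on $n$.

Set all first-period outcomes to zero, and give all units in component $t$ one common second-period outcome in $\{-1,1\}$. Given $\alpha$, draw the potential outcomes independently across components and independently of the treatments. Consider two hypotheses, each with $\alpha\sim\pi$.

- Under $H_0$, the outcome is a fair sign that does not depend on treatment.
- Under $H_1$, it has mean $0$ if the center is treated, and mean $g(\alpha_t)$ if it is not.

Every resulting law belongs to $\mathcal M(n,L)$, and the direct and outward effects coincide. Under $H_0$ they are zero. Under $H_1$ they equal
$$
\tau=-\frac1n\sum_{t:\,s_t=1}g(\alpha_t).
$$

By Section S5.3, we may replace the posterior by $\nu$ at a cost of $o(1)$ in total variation. Given the treatments, the $n$ observed outcomes under $H_1$ are then independent signs with means $\mathbf 1\{s_t=-1\}\psi(T_t)$. Their Kullback–Leibler divergence from independent fair signs is at most
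$$
\sum_{t:\,s_t=-1}\psi(T_t)^2\le C\sum_t(T_t-\rho^rs_t)^{2r},
$$
by (S8). Its expectation tends to zero by (S7). The treatments have the same law under both hypotheses. By Pinsker's inequality, the total variation distance between the two laws of the observed data tends to zero.

It remains to separate the effects. Under $\nu$, given the treatments, $\tau$ has variance at most $1/n$ and mean $-n^{-1}\sum_{s_t=1}\psi(T_t)$. By (S7), this mean equals $-\delta$ times the share of treated centers, plus $o_P(1)$. Given $\alpha$, the centers are treated independently, each with probability at least $\eta$. Hence $\tau\le-\delta\eta/2$ with probability tending to one under $H_1$.

Any estimator therefore errs by at least $\delta\eta/4$ with probability at least $1/2-o(1)$ under one of the two hypotheses. The minimax risk stays bounded away from zero along the subsequence. ∎

**A common outcome function.** Let $t(X)$ be an index maximizing $X\cdot c_t$. By (iv), Hoeffding's inequality and the density bound, $t(X_t)=t$ for all $t$ with probability at least $1-Cn^2e^{-m/C}$, which tends to one. For the direct effect, we may therefore set the neighbors' outcomes to zero and replace $g(\alpha_t)$ by $g(\alpha_{t(X_t)})$. All study units then share one outcome regression function, and the same lower bound holds.
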